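# Slater's condition and the infeasible BFGS-IP algorithm: a counterexample, and a safeguard giving a global superlinear rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Armand, Gilbert and Jan proved that their infeasible BFGS interior point algorithm solves the barrier problems of a smooth convex program q-superlinearly, provided the Lagrangian is strongly convex and the generated penalty parameters stay bounded. They asked whether Slater's condition guarantees this boundedness. We show that it does not: from suitable starting data, the algorithm converges to an infeasible point on a strictly feasible problem with two variables and two convex quadratic constraints.

We then add a safeguard to the algorithm. For Lipschitz gradients and a strongly convex Lagrangian, the penalty parameters are now bounded if and only if Slater's condition holds. In that case, for a fixed barrier parameter, the iterates converge from any start. If the Hessians are also Lipschitz at the limit, the convergence is q-superlinear and the error after $k$ iterations is at most $(C/k)^{k/2}$ for every $k$. When the barrier parameter is driven to zero and the Lagrangian is strongly convex at a dual solution, a strictly feasible $\epsilon$-optimal point is found in $O(\log(1/\epsilon))$ iterations in total. The constants depend on the problem, the parameters and the starting data.

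**Key-words:** BFGS update, convex programming, exact penalty, infeasible iterates, interior point algorithm, non-asymptotic rate, Slater's condition, superlinear convergence.

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the components $c_{(i)}$ of $c:\mathbb R^n\to\mathbb R^m$ are concave. Throughout, the gradients are Lipschitz continuous and the Lagrangian $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$ is strongly convex in $x$ for some $\lambda$.

Armand, Gilbert and Jan [3] extended their feasible BFGS interior point (IP) method [2] to infeasible starting points. Their Algorithm $\mathrm A_\mu$ maintains $c(x)+s>0$ for a vector $s$ of shifts, and drives $s$ to zero with an exact penalty term $\sigma\|s\|_P$. Their main result [3, Theorem 4.12] is q-superlinear convergence for a fixed barrier parameter $\mu$. It assumes that the penalty parameters $\sigma_k$ produced by the algorithm are bounded, which cannot be checked on the data. Whether this follows from Slater's condition is left open in [3, Sections 1 and 4].

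This paper answers that question and removes the assumption. There are three contributions.

First, the answer is negative (Theorem 3.1). For all values of the parameters, with a constant backtracking factor, there is a strictly feasible projection problem onto the intersection of two disks on which Algorithm $\mathrm A_\mu$ can converge to an infeasible point with $\sigma_k\to\infty$. The same happens with exact Hessians. The starting data are specially chosen, and we do not claim that they form an open set.

Second, since the algorithm has to be changed, we put an adaptive ceiling on $\sigma$ and reduce the shift more slowly when the ceiling binds. For the resulting Algorithm $\mathrm B_\mu$, the sequence $\{\sigma_k\}$ is bounded exactly when Slater's condition holds (Theorem 5.3). Under that condition and the smoothness hypotheses of [3], the primal-dual iterates $z_k$ converge q-superlinearly to the solution $\hat z$ of the barrier problem. Moreover (Theorem 5.7),

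$$\|z_{k+1}-\hat z\|\le\Big(\frac{C\,\Psi_1}{k}\Big)^{k/2}\quad\text{for all }k\ge1,\qquad \Psi_1:=\operatorname{tr}M_1-\log\det M_1, \tag{1.2}$$

and strict feasibility is reached within $C\Psi_1$ iterations. Here $M_1$ is an arbitrary positive definite initial matrix, on which $C$ does not depend. Every run of $\mathrm A_\mu$ with bounded penalty parameters is a run of $\mathrm B_\mu$ with a large initial ceiling, so this result contains [3, Theorem 4.12].

Third, we bound the total work as $\mu\to0$, for which [3] gives no rate. If Slater's condition holds and the Lagrangian is strongly convex at some dual solution, then $O(\log(1/\epsilon))$ inner iterations give a strictly feasible $\epsilon$-optimal point (Theorem 6.2). Neither strict complementarity nor linear independence of the active gradients is needed. None of our constants is claimed to be polynomial in the data.

Jamming of infeasible IP methods was exhibited by Wächter and Biegler [12] on a problem with a nonconvex constraint. Armand [1] obtained global convergence, with no assumption on the behavior of the iterates, for a different quasi-Newton method in which the shifts are penalized inside the barrier problem. So the mere existence of a convergent variant is not new. Our safeguard borrows from the steering rules of Byrd, Nocedal and Waltz [5], and from Hinder and Ye [6], who reduce a shift only at nearly stationary points.

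Bounds of the form (1.2) were proved for unconstrained problems, locally by Rodomanov and Nesterov [10] and globally by Jin, Jiang and Mokhtari [8]. Jin and Yu [9] extended them to linear equality constraints and named inequality constraints as a direction for future research. To our knowledge, (1.2) is the first global bound of this kind for BFGS with nonlinear inequality constraints. Vladu [11] bounds the total work of another gradient-based IP method, assuming a strongly self-concordant barrier, which we do not require.

Section 2 recalls Algorithm $\mathrm A_\mu$ and some BFGS theory, and Section 3 constructs the counterexample. Algorithm $\mathrm B_\mu$ is stated in Section 4 and analyzed in Section 5. Section 6 lets $\mu$ tend to zero.

## 2 Background

### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_P$ for an arbitrary norm on $\mathbb R^m$, and $\|\cdot\|_D$ for its dual. The vector of ones is $e$ and the Jacobian of $c$ is $A$. For $z=(x,s,\lambda)$, set

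$$w:=c(x)+s,\quad W:=\operatorname{diag}(w),\quad \Lambda:=\operatorname{diag}(\lambda),\quad p:=W\lambda,\quad \mathcal Z:=\{z: w>0,\ \lambda>0\}.$$

The set $\mathcal Z$ is open and convex. For $\mu>0$, the barrier problem consists in finding $z\in\mathcal Z$ such that

$$F(z):=\big(\nabla_x\ell(x,\lambda),\ p-\mu e,\ s\big)=0 .$$

We denote by $\rho(z)$ the norm of $(\nabla_x\ell(x,\lambda),\,p-\mu e)$.

**Assumption 2.1** *The functions $f$ and $-c_{(i)}$ are convex with Lipschitz continuous gradients on $\mathbb R^n$, and $\ell(\cdot,\check\lambda)$ is strongly convex for some $\check\lambda$.*

**Assumption 2.2** (Slater) *There is a point $\check x$ with $c(\check x)>0$.*

Under Assumption 2.1, $\ell(\cdot,\lambda)$ is strongly convex for every $\lambda>0$, with a modulus that is uniform on compact sets of positive multipliers [3, Lemma 3.2]. Under both assumptions, the barrier problem has a unique solution $\hat z=(\hat x,0,\hat\lambda)$ [3, Proposition 3.4]. The next hypothesis is that of [3, Theorem 4.12], and is used only in Section 5.3.

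**Assumption 2.3** *The functions $f$ and $c_{(i)}$ are of class $C^2$ near $\hat x$, and their Hessians at $x$ differ from those at $\hat x$ by $O(\|x-\hat x\|)$.*

Let $\phi(t):=t-\mu-\mu\log(t/\mu)\ge0$. This function tends to $+\infty$ at $0$ and at $+\infty$, and it is comparable to $(t-\mu)^2$ on compact subsets of $]0,\infty[$. Up to an additive constant, the merit function of [3] is

$$\psi_\sigma(z):=\tilde\psi(z)+\sigma\|s\|_P,\qquad \tilde\psi(z):=f(x)-\mu\sum_i\log w_{(i)}+\tau\sum_i\phi(p_{(i)}),$$

where $\tau>0$. For any positive $\nu\in\mathbb R^m$, substituting $f=\ell(\cdot,\nu)+\nu^\top(w-s)$ gives

$$\tilde\psi(z)=\ell(x,\nu)-\nu^\top s+\sum_i\phi(\nu_{(i)}w_{(i)})+\tau\sum_i\phi(p_{(i)})+\mathrm{const}, \tag{2.1}$$

where the constant depends only on $\nu$ and $\mu$.

### 2.2 Algorithm $\mathrm A_\mu$

Let $z\in\mathcal Z$, let $M$ be symmetric positive definite, and let $\eta\in[0,1]$. Define $d(\eta)=(d^x,d^s,d^\lambda)$ by

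$$Md^x-A^\top d^\lambda=-\nabla_x\ell,\qquad \Lambda d^w+Wd^\lambda=\mu e-p,\qquad d^s=-\eta s, \tag{2.2}$$

where $d^w:=Ad^x+d^s$. The solution is unique because $M+A^\top\Lambda W^{-1}A$ is positive definite. Only $\eta=1$ is used in [3]. Put

$$Q:=(d^x)^\top Md^x+\sum_i p_{(i)}\Big(\frac{d^w_{(i)}}{w_{(i)}}\Big)^2+\tau\sum_i\frac{(\mu-p_{(i)})^2}{p_{(i)}} .$$

By (2.2), $\nabla f=A^\top(\lambda+d^\lambda)-Md^x$ and $\mu W^{-1}e=\lambda+d^\lambda+\Lambda W^{-1}d^w$, while the derivative of $p$ along $d$ is $\mu e-p$. Hence

$$\psi_\sigma'(z;d)=\nabla\tilde\psi(z)^\top d-\eta\sigma\|s\|_P=-Q+\eta\big(s^\top(\lambda+d^\lambda)-\sigma\|s\|_P\big). \tag{2.3}$$

The penalty term is affine on the segment $[z,z+d]$.

The algorithm uses constants $\omega\in\,]0,\frac12[$, $0<\xi\le\xi'<1$ and $\bar\sigma>0$. It starts from $z_1\in\mathcal Z$, a positive definite $M_1$, and $\sigma_0>0$.

**Algorithm $\mathrm A_\mu$** [3] (one iteration)

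1. Compute $d:=d(1)$. Stop if $d=0$, in which case $F(z)=0$.
2. Keep $\sigma:=\sigma_{\rm old}$ if $\sigma_{\rm old}\ge\|\lambda+d^\lambda\|_D+\bar\sigma$. Otherwise set $\sigma:=\max(1.1\,\sigma_{\rm old},\|\lambda+d^\lambda\|_D+\bar\sigma)$.
3. Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\xi,\xi']$ until $z_+:=z+\alpha d$ lies in $\mathcal Z$ and
$$\psi_\sigma(z_+)\le\psi_\sigma(z)+\omega\alpha\,\psi'_\sigma(z;d). \tag{2.4}$$
4. With $\delta:=x_+-x$ and $\gamma:=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)$, set
$$M_+:=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}\qquad(M_+:=M\text{ if }\delta=0).$$

### 2.3 The BFGS updates

We use the trace-determinant technique of Byrd and Nocedal [4] in the following form. For a positive definite matrix $H$ and vectors with $g^\top\delta>0$, let

$$D_H(g,\delta):=\frac{g^\top H^{-1}g}{g^\top\delta}-1-\log\frac{g^\top\delta}{\delta^\top H\delta}.$$

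Along a sequence of updates, set $a_k^H:=D_H(\gamma_k,\delta_k)$ and $b_k^H:=D_H(M_k\delta_k,\delta_k)$. Both are taken to be zero if $\delta_k=0$. We omit the superscript when $H=I$. The number $\Psi_1$ in (1.2) is at least $1$.

**Lemma 2.4** *One has $D_H\ge0$. The following statements hold with constants $C$ depending only on $H$ and on the number $B>0$.*

(i) *If $D_H(g,\delta)\le B$, then $g^\top\delta\ge\|\delta\|^2/C$, $\|g\|\le C\|\delta\|$, and $\|g-H\delta\|^2\le C\,D_H(g,\delta)\|\delta\|^2$.*

(ii) *If $g^\top\delta\ge\|\delta\|^2/B$ and $\|g\|\le B\|\delta\|$, then $D_H(g,\delta)\le C\|g-H\delta\|^2/\|\delta\|^2$.*

(iii) $\sum_{j\le k}b_j^H\le C\Psi_1+\sum_{j\le k}a_j^H$.

(iv) *If $\bar a\ge1$ and $a_j\le\bar a$ for all $j\le k$, then $b_j\le2\bar a$ for at least $(k-\Psi_1)/2$ indices $j\le k$.*

**Proof.** Let $q=g^\top\delta/\delta^\top H\delta$ and $t=g^\top H^{-1}g/g^\top\delta$. The Cauchy-Schwarz inequality gives $t\ge q$, and

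$$D_H=(t-q)+(q-1-\log q),\qquad \frac{(g-H\delta)^\top H^{-1}(g-H\delta)}{\delta^\top H\delta}=q(t-q)+(q-1)^2 .$$

In (i) and in (ii), the hypothesis confines $q$ and $t$ to a compact subset of $]0,\infty[$. There the two expressions are comparable, which proves both statements.

Let $\Psi_H(M)=\operatorname{tr}(H^{-1}M)-\log\det(H^{-1}M)>0$. Since $\det M_+=\det M\cdot\gamma^\top\delta/\delta^\top M\delta$, we have

$$\Psi_H(M_{k+1})=\Psi_H(M_k)+a_k^H-b_k^H.$$

Also $\Psi_H(M_1)\le C\Psi_1$, because $\operatorname{tr}M_1\le2\Psi_1$ and $-\log\det M_1\le\Psi_1$. Summation gives (iii). For $H=I$ it gives $\sum_{j\le k}b_j\le\Psi_1+k\bar a$, so at most $(k+\Psi_1)/2$ of these terms exceed $2\bar a$. □

## 3 Failure of Algorithm $\mathrm A_\mu$ under Slater's condition

In this section $n=m=2$. Given $\kappa_0>0$ and positive vectors $\kappa,\bar s\in\mathbb R^2$, let

$$f(x)=\tfrac12\kappa_0\|x\|^2,\qquad c(x)=x_{(1)}e-\tfrac12\|x\|^2\kappa-\bar s . \tag{3.1}$$

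The origin is infeasible, and both constraint violations decrease from there in the direction $(1,0)$.

**Theorem 3.1** *Fix $\mu,\tau,\omega,\bar\sigma,\sigma_0$, the norm $\|\cdot\|_P$, and $\beta\in\,]0,1[$. Let the line-search try the stepsizes $1,\beta,\beta^2,\dots$ Then there are a problem (3.1) satisfying Assumptions 2.1–2.3, and starting data $(z_1,M_1)$ with $s_1>0$, for which Algorithm $\mathrm A_\mu$ does not stop and*

$$x_k\to0,\qquad s_k\to\bar s>0,\qquad \liminf_{k\to\infty}\beta^{k/2}\sigma_k>0 .$$

*The components of $\lambda_k$ and the eigenvalues of $M_k$ stay in a compact subset of $]0,\infty[$. The same statement holds if $M_k$ is replaced by $\nabla^2_{xx}\ell(x_k,\lambda_k)$.*

In the run we construct, the two multipliers nearly exchange their values at each iteration, while $\alpha_k\to0$. So $\alpha_k\sigma_k$ stays away from zero, and the decrease of the penalty term keeps paying for the growth of the barrier. We first find an exact two-step cycle of the rescaled limit iteration, and then a true run converging to it.

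### 3.1 A limit cycle

Given $\varepsilon>0$ and an integer $N\ge1$, set

$$\bar\lambda_0=\bar\lambda_2=(\varepsilon,1),\quad \bar\lambda_1=(1,\varepsilon),\quad \bar\alpha_0=1,\quad\bar\alpha_1=\beta^N,\quad K_j=\kappa_0+\kappa^\top\bar\lambda_j .$$

For numbers $v_j$ and vectors $u_j\in\mathbb R^2$, write $U_j=\operatorname{diag}(u_j)$ and

$$\dot\lambda_j=\bar\lambda_{j+1}-\bar\lambda_j,\qquad \dot v_j=v_{j+1}-v_j,\qquad \dot u_j=u_{j+1}-u_j+\tfrac12\dot v_j^2\kappa .$$

**Lemma 3.2** *There exist $\varepsilon\in\,]0,1-\beta[$, $N$, $\kappa_0>0$, $\kappa>0$, $G\in\mathbb R$, and $v_j,t_j\in\mathbb R$, $u_j>0$ $(j=0,1,2)$ such that $(v_2,t_2,u_2)=(-\sqrt\beta\,v_0,\beta t_0,\beta u_0)$ and, for $j=0,1$,*

$$\dot v_j\ne0,\qquad K_j\dot v_j+v_j\kappa^\top\dot\lambda_j=0,\qquad t_{j+1}=t_j-\bar\alpha_j, \tag{3.2}$$

$$\bar\Lambda_j\dot u_j+U_j\dot\lambda_j=\bar\alpha_j\mu e, \tag{3.3}$$

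$$(1,-1)\big(u_j+\tfrac12v_j^2\kappa\big)=Gt_j . \tag{3.4}$$

**Proof.** Choose $r\in\,]2,3[$ with $(r-2)(2r-1)/r=\sqrt\beta$. For small $\varepsilon\ge0$, take

$$\kappa_0=\varepsilon,\qquad\kappa=\Big(\frac{r+(r-2)\varepsilon}{1-r\varepsilon},\ 1\Big),$$

so that $K_1=rK_0$. Take $v_0=1$, $v_1=2-r$, $v_2=-\sqrt\beta$, and

$$t_0=\frac{1+\bar\alpha_1}{1-\beta},\qquad t_1=\frac{\beta+\bar\alpha_1}{1-\beta},\qquad t_2=\beta t_0 .$$

Then $\dot v_0=1-r$ and $\dot v_1=(2-r)(r-1)/r$. Since $\kappa^\top\dot\lambda_j=K_{j+1}-K_j$, (3.2) holds.

For the moment, replace $\mu$ by an unknown $\mu'$. With $u_2=\beta u_0$, (3.3) and (3.4) are six linear equations in the six unknowns $(u_0,u_1,\mu',G)$. Their coefficients are continuous in $(\varepsilon,\bar\alpha_1)$. At $\varepsilon=\bar\alpha_1=0$, (3.3) is equivalent to

$$u_0=\big(\mu',\ \tfrac14\dot v_0^2-\tfrac12\mu'\big),\qquad u_1=\big(\tfrac12\beta\mu'+\tfrac14r\dot v_1^2,\ 0\big).$$

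Using $(r-2)^2=\beta r^2/(2r-1)^2$ and $t_1=\beta t_0$, the equations (3.4) become

$$\frac32\mu'+\frac{(r-1)(3-r)}4=Gt_0=\frac12\mu'+\frac{r(r-1)(3r-1)}{4(2r-1)^2}.$$

The system therefore has a unique solution, in which

$$\mu'=\frac{(r-1)^2}{4}\cdot\frac{4r^2-9r+3}{(2r-1)^2}.$$

The last fraction lies in $]0,1[$ for $r>2$. Thus $\mu'$, both components of $u_0$, and the first component of $u_1$ are positive.

Unique solvability and these four inequalities persist for $\varepsilon=0$ and $\bar\alpha_1=\beta^N$ with $N$ large. By (3.3), the second component of $u_1$ is then $\bar\alpha_1\mu'>0$. Fix such an $N$. All five inequalities persist for small $\varepsilon>0$. Finally, multiply $u_j$ and $G$ by $\mu/\mu'$, and $v_j$ by $(\mu/\mu')^{1/2}$. □

### 3.2 A run converging to the cycle

The next lemma is a form of the stable manifold theorem that needs no hyperbolicity. Its proof is the classical sequence space argument (see [7]).

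**Lemma 3.3** *Let $\Phi:\mathbb R\times\mathbb R^q\to\mathbb R^q$ be defined and of class $C^1$ near $(0,\bar X)$, with $\Phi(0,\bar X)=\bar X$, and let $|\varrho|<1$. There are $\vartheta<1$ and $C$ such that, for every small $h$, some sequence satisfies $X^{i+1}=\Phi(\varrho^ih,X^i)$ and $\|X^i-\bar X\|\le C|h|\vartheta^i$ for all $i\ge0$.*

**Proof.** Let $T=\partial_X\Phi(0,\bar X)$. Choose $\vartheta\in\,]|\varrho|,1[$ different from the moduli of the eigenvalues of $T$. Let $P_-$ and $P_+$ be the spectral projectors for the eigenvalues of modulus below and above $\vartheta$. On sequences with the norm $\sup_i\vartheta^{-i}\|g_i\|$, the operator

$$(\mathcal Gg)_i=\sum_{0\le l<i}T^{i-1-l}P_-g_l-\sum_{l\ge i}T^{i-1-l}P_+g_l$$

is bounded, the negative powers being taken on the range of $P_+$. It satisfies $(\mathcal Gg)_{i+1}=T(\mathcal Gg)_i+g_i$.

Let $\mathcal R(h,Y)=\Phi(h,\bar X+Y)-\bar X-TY$, so that $\partial_Y\mathcal R(0,0)=0$. For small $h$, the map $(Y_i)\mapsto\mathcal G\big((\mathcal R(\varrho^ih,Y_i))_i\big)$ is $\frac12$-Lipschitz on a fixed small ball around $0$, and its value at $0$ has norm $O(|h|)$. It therefore has a fixed point of norm $O(|h|)$. Take $X^i=\bar X+Y_i$. □

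**Proof of Theorem 3.1.** Take the data of Lemma 3.2 and set $\bar s=(S+G,S)$, with $S$ to be chosen. By (3.4), there are numbers $y_j$, with $y_2=\beta y_0$, such that

$$u_j=y_je-\tfrac12v_j^2\kappa+t_j\bar s\qquad(j=0,1,2).$$

*Rescaling.* For $h\ne0$, represent $(z,M)$ by $X=(y,v,t,\lambda,M)$, where

$$x=(h^2y,\ hv),\qquad s=(1+h^2t)\bar s .$$

Then $w=h^2u$ with $u=ye-\frac12(v^2+h^2y^2)\kappa+t\bar s$. Prescribe the stepsize $\alpha=\bar\alpha h^2$ along $d=d(1)$, and write $\alpha d^x=(h^2\dot y,h\dot v)$ and $\alpha d^\lambda=\dot\lambda$. Then $\alpha d^w=h^2\dot u$, where

$$\dot u=\dot ye-(v\dot v+h^2y\dot y)\kappa-\bar\alpha(1+h^2t)\bar s .$$

With $K=\kappa_0+\kappa^\top\lambda$ and $U=\operatorname{diag}(u)$, system (2.2) becomes

$$\begin{aligned}
h^2M_{11}\dot y+hM_{12}\dot v-e^\top\dot\lambda+h^2y\,\kappa^\top\dot\lambda&=\bar\alpha h^2(e^\top\lambda-h^2Ky),\\
hM_{12}\dot y+M_{22}\dot v+v\,\kappa^\top\dot\lambda&=-\bar\alpha h^2Kv,\\
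\Lambda\dot u+U\dot\lambda&=\bar\alpha(\mu e-h^2U\lambda).
\end{aligned}\tag{3.5}$$

This linear system in $(\dot y,\dot v,\dot\lambda)$ is nonsingular at $h=0$ when $u$, $\lambda$ and $M_{22}$ are positive. Indeed, in the homogeneous system, multiply the last equation by $\dot\lambda^\top\Lambda^{-1}$ and use the first two. This gives $M_{22}\dot v^2+\dot\lambda^\top\Lambda^{-1}U\dot\lambda=0$. Hence $\dot v=0$ and $\dot\lambda=0$, and then $\dot y=0$.

The step adds $\big(\dot y,\dot v,-\bar\alpha(1+h^2t),\dot\lambda\big)$ to $(y,v,t,\lambda)$. Since $\gamma=K_+\delta$ with $K_+=\kappa_0+\kappa^\top\lambda_+$, the matrix becomes

$$M_+=M-\frac{M\bar\delta\bar\delta^\top M}{\bar\delta^\top M\bar\delta}+K_+\frac{\bar\delta\bar\delta^\top}{\|\bar\delta\|^2},\qquad\bar\delta=(h\dot y,\dot v).$$

Let $X_j=(y_j,v_j,t_j,\bar\lambda_j,\operatorname{diag}(1,K_j))$. For $j=0,1$, take $h=0$, $X=X_j$ and $\bar\alpha=\bar\alpha_j$. By (3.2) and (3.3), the solution of (3.5) is $(y_{j+1}-y_j,\dot v_j,\dot\lambda_j)$, and $\dot u=\dot u_j$. Because $\dot v_j\ne0$, the iteration is a smooth function of $(h,X)$ near $(0,X_j)$, and its value at that point is $X_{j+1}$.

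Compose these two iterations, and then express the result with $-\sqrt\beta\,h$ in place of $h$. The change of scale replaces $(y,v,t)$ by $(y/\beta,-v/\sqrt\beta,t/\beta)$, so it sends $X_2$ to $X_0$. We obtain a smooth map $\Phi$ with $\Phi(0,X_0)=X_0$.

Apply Lemma 3.3 with $\varrho=-\sqrt\beta$ and $h^2=\beta^{N_0}$, where $N_0$ is a large integer. This yields a sequence $(z_k,M_k)$, with $z_k\in\mathcal Z$, obeying (2.2) and the BFGS formula with the stepsizes

$$\alpha_{2i+1}=\beta^{N_0+i},\qquad\alpha_{2i+2}=\beta^{N_0+N+i}\qquad(i\ge0).$$

The rescaled iterates are alternately close to $X_0$ and $X_1$, uniformly in $k$ as $N_0\to\infty$. It remains to show that the line-search selects these stepsizes.

*Larger stepsizes are rejected.* One component of $\bar\lambda_j+\dot\lambda_j/\beta$ equals $1-(1-\varepsilon)/\beta<0$. So, for large $N_0$, every trial stepsize $\alpha\ge\alpha_k/\beta$ gives a point outside $\mathcal Z$.

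*The prescribed stepsize is accepted.* Condition (2.4) reads

$$\tilde\psi(z_+)-\tilde\psi(z)-\omega\alpha\nabla\tilde\psi(z)^\top d\le(1-\omega)\,\alpha\sigma\|s\|_P. \tag{3.6}$$

Up to a constant,

$$\tilde\psi=f+\tau\lambda^\top w-(1+\tau)\mu\sum_i\log w_{(i)}-\tau\mu\sum_i\log\lambda_{(i)}.$$

The first two terms contribute $O(h^2)$ to the left side of (3.6). The others contribute only through the componentwise ratios $u_+/u$, $\dot u/u$ and $\lambda_+/\lambda$. Thus the left side extends continuously to $(0,X_j)$, with a value determined by $u_j,u_{j+1},\dot u_j,\bar\lambda_j,\bar\lambda_{j+1}$. In particular, this value does not depend on $S$.

By Step 2, $\alpha\sigma\ge\|\alpha\lambda+\dot\lambda\|_D$. So the right side of (3.6) is bounded below by a continuous function whose value at $(0,X_j)$ is $(1-\omega)\|\dot\lambda_j\|_D\|\bar s\|_P$. Choose $S$ so large that $\bar s>0$ and that this value exceeds the value of the left side, for $j=0,1$.

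*Slater's condition.* Multiply $\kappa_0$ and $\kappa$ by a positive factor, and divide the $v_j$ by its square root. This preserves Lemma 3.2 and does not change $u_j$, $\dot u_j$, $\bar\lambda_j$ or $G$, so the choice of $S$ stays valid. For a small factor, the point $(1+\|\bar s\|_\infty,0)$ is strictly feasible.

With the problem now fixed, choose $N_0$ large. The sequence is then a run of Algorithm $\mathrm A_\mu$, which does not stop since $s_k\neq0$. The scale tends to zero, so $x_k\to0$ and $s_k\to\bar s$. The products $\alpha_k\sigma_k$ are bounded away from zero, which gives the growth of $\sigma_k$. The bounds on $\lambda_k$ and $M_k$ follow from closeness to the cycle.

For exact Hessians, set $M=KI$ in (3.5) and remove $M$ from $X$. The rest of the proof is unchanged. □

## 4 Solving the barrier problem

The counterexample exploits the fact that $\sigma$ follows $\lambda+d^\lambda$ even where this vector is a poor multiplier estimate. We therefore bound $\sigma$ by a ceiling $\pi$, which is computed from $\lambda$ and raised only when the residual $\rho$ is moderate. The new parameters are a threshold $R>0$ and an initial ceiling $\pi_0\ge\sigma_0$. Both are arbitrary.

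**Algorithm $\mathrm B_\mu$** (one iteration)

1. Compute $d(1)$. Stop if $d(1)=0$.
2. Update the penalty and choose the direction:

   2.1. If $\rho(z)\le R$ and $\pi_{\rm old}<\|\lambda\|_D+2\bar\sigma$, set $\pi:=2(\|\lambda\|_D+2\bar\sigma)$. Otherwise set $\pi:=\pi_{\rm old}$.

   2.2. Let $\sigma'$ be the value that Step 2 of Algorithm $\mathrm A_\mu$ gives for $d(1)$. Set $\sigma:=\min(\sigma',\pi)$.

   2.3. Set $d:=d(\eta)$, where $\eta$ is the largest number in $[0,1]$ such that
$$\eta\,\big[s^\top(\lambda+d^\lambda(\eta))-(\sigma-\bar\sigma)\|s\|_P\big]\le0 . \tag{4.1}$$
3. Perform Steps 3 and 4 of Algorithm $\mathrm A_\mu$.

The bracket in (4.1) is affine in $\eta$. So Step 2.3 costs at most one more solve with the matrix already factorized, and no function evaluation.

**Proposition 4.1** *Suppose that Assumption 2.1 holds and that Algorithm $\mathrm B_\mu$ does not stop in Step 1.*

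(i) *If $\sigma'\le\pi$, then $\eta=1$ and the iteration is that of Algorithm $\mathrm A_\mu$.*

(ii) *If $\eta<1$, then $\rho(z)>R$ or $\|d^\lambda\|_D\ge\bar\sigma$.*

(iii) *One has $\psi_\sigma'(z;d)\le-Q-\eta\bar\sigma\|s\|_P<0$, so that the line-search terminates.*

**Proof.** If $\sigma=\sigma'$, then $\sigma-\bar\sigma\ge\|\lambda+d^\lambda(1)\|_D$, and (4.1) holds with $\eta=1$. This proves (i).

If $\eta<1$, then $\sigma=\pi$ by (i), and $s\ne0$. The bracket in (4.1) is positive on $]\eta,1]$, hence nonnegative at $\eta$. Therefore $\|\lambda+d^\lambda\|_D\ge\pi-\bar\sigma$. If $\rho(z)\le R$, Step 2.1 ensures $\pi\ge\|\lambda\|_D+2\bar\sigma$, and (ii) follows.

The first inequality in (iii) comes from (2.3) and (4.1). If $Q+\eta\bar\sigma\|s\|_P=0$, then (2.2) gives $d=0$ and $\rho(z)=0$. This is excluded by Step 1 when $\eta=1$, and by (ii) when $\eta<1$. □

By (i), a run of Algorithm $\mathrm A_\mu$ with $\sup_k\sigma_k\le\pi_0$ is also a run of Algorithm $\mathrm B_\mu$.

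## 5 Analysis of Algorithm $\mathrm B_\mu$

In this section $\mu$ is fixed. The letter $C$ denotes positive constants, which may change from line to line. They may depend on the problem, on the parameters of the algorithm and on $z_1$, but not on $M_1$ or $k$. The estimates hold as long as the algorithm runs, and statements about limits assume that it does not stop.

The sequences $\{\sigma_k\}$ and $\{\pi_k\}$ are nondecreasing, with $\sigma_k\le\pi_k$. Since $s_{k+1}=(1-\alpha_k\eta_k)s_k$, we can write $s_k=\theta_ks_1$, where $\theta_1=1$ and $\theta_k$ is nonincreasing with a limit $\theta_\infty\ge0$.

### 5.1 Boundedness of the penalty parameters

**Lemma 5.1** *Suppose that Assumption 2.1 holds. Whenever $\rho(z_k)\le R$,*

$$\lambda_k^\top(c(x)+s_k)\le f(x)+R\|x\|+C\qquad\text{for all }x\in\mathbb R^n. \tag{5.1}$$

*If Assumption 2.2 also holds, then $\pi_k\le C$ for all $k$.*

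**Proof.** By convexity, $\ell(x,\lambda_k)\ge\ell(x_k,\lambda_k)-R\|x-x_k\|$. Hence

$$\lambda_k^\top(c(x)+s_k)\le f(x)+R\|x\|+\lambda_k^\top w_k+\big(R\|x_k\|-f(x_k)\big).$$

We have $\lambda_k^\top w_k\le m\mu+\sqrt m\,R$. Since $w_k>0$, we also have $f(x_k)\ge\ell(x_k,e)-\|s_1\|_1$. As $\ell(\cdot,e)$ is strongly convex, the last parenthesis is bounded above. This proves (5.1).

Under Assumption 2.2, take $x=\theta_kx_1+(1-\theta_k)\check x$, which lies on a fixed segment. By concavity, $c(x)+s_k\ge\theta_kw_1+(1-\theta_k)c(\check x)\ge e/C$. So (5.1) bounds $\lambda_k$ at every iteration where the ceiling can be raised. □

**Lemma 5.2** *Suppose that Assumption 2.1 holds and that $\sigma_k\le\sigma_*$ for all $k$. Write $\psi_*:=\psi_{\sigma_*}$, and allow the constants to depend on $\sigma_*$.*

(i) *The sequence $\{\psi_*(z_k)\}$ decreases, and the iterates stay in the set*

$$\mathcal L:=\{z\in\mathcal Z:\ s=\theta s_1\text{ for some }\theta\in[0,1],\ \psi_*(z)\le\psi_*(z_1)\},$$

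*which is compact. Moreover, $a_k\le C$.*

(ii) *For every $B>0$ there is a constant $C$ such that $b_k\le B$ implies*

$$\rho(z_k)^2+\|s_k\|_P+\|d_k\|^2\le C\big(\psi_*(z_k)-\psi_*(z_{k+1})\big).$$

**Proof.** Let $E_k=-\psi'_{\sigma_k}(z_k;d_k)>0$. Since $\|s_{k+1}\|_P\le\|s_k\|_P$ and $\sigma_k\le\sigma_*$, condition (2.4) gives

$$\psi_*(z_k)-\psi_*(z_{k+1})\ge\omega\alpha_kE_k. \tag{5.2}$$

Use (2.1) with $\nu=e$. On $\mathcal L$, each term is bounded below and their sum is bounded above, so each term is bounded. Hence $x$ is bounded, and the components of $w$ and $p$ lie in a compact subset of $]0,\infty[$. The same then holds for $\lambda$, and $\mathcal L$ is compact. It follows that $\gamma_k^\top\delta_k\ge\|\delta_k\|^2/C$ and $\|\gamma_k\|\le C\|\delta_k\|$. Lemma 2.4(ii) now gives $a_k\le C$.

For (ii), drop the index $k$. Lemma 2.4(i) gives $\|d^x\|^2+\|Md^x\|^2\le CQ$. By the definition of $Q$, also $\|d^w\|^2+\|p-\mu e\|^2\le CQ$. Then (2.2) bounds $\|d^\lambda\|^2$ and $\|\nabla_x\ell\|^2$ by $CQ$. Since $\|d^s\|^2\le C\eta\|s\|_P$, Proposition 4.1(iii) yields

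$$\rho(z)^2+\|d\|^2\le CE. \tag{5.3}$$

We also have $\|s\|_P\le CE$. If $\eta=1$, this is part of Proposition 4.1(iii). If $\eta<1$, Proposition 4.1(ii) and (5.3) give $E\ge1/C$, while $s$ is bounded.

It remains to bound $\alpha$ from below. The first equality in (2.3) gives $E\le C\|d\|$, so $\|d\|\le C$ by (5.3). Hence, for all $\alpha$ below a positive constant, the segment $[z,z+\alpha d]$ lies in a fixed compact neighborhood of $\mathcal L$ in $\mathcal Z$. On that neighborhood $\nabla\tilde\psi$ is Lipschitz, so

$$\psi_\sigma(z+\alpha d)-\psi_\sigma(z)\le-\alpha E+C\alpha^2\|d\|^2\le-\alpha(1-C\alpha)E .$$

Thus every stepsize below some constant $\alpha_{\min}\in\,]0,1]$ is acceptable, and the line-search returns $\alpha\ge\xi\alpha_{\min}$. We conclude with (5.2). □

**Theorem 5.3** *Suppose that Assumption 2.1 holds and that Algorithm $\mathrm B_\mu$ does not stop. Then $\{\sigma_k\}$ is bounded if and only if Assumption 2.2 holds, and in that case it is eventually constant. Otherwise $\sigma_k\to\infty$ and*

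$$\theta_\infty=\inf\{\theta\in[0,1]:\ c(x)+\theta s_1>0\text{ for some }x\}.$$

**Proof.** Under Assumption 2.2, $\{\pi_k\}$ is bounded by Lemma 5.1. Each change at least doubles it, so it is eventually constant. Each change of $\sigma_k$ either multiplies it by at least $1.1$ or sets it to $\pi_k$. So $\{\sigma_k\}$ is eventually constant too.

Conversely, let $\{\sigma_k\}$ be bounded. By Lemmas 2.4(iv) and 5.2, $s_k\to0$ along a subsequence. A limit point of that subsequence of iterates lies in $\mathcal L\subset\mathcal Z$ and has $s=0$. Hence Assumption 2.2 holds.

If Assumption 2.2 fails, the ceiling is therefore raised infinitely often, and $\|\lambda_k\|\to\infty$ along those iterations. Let $\nu\ge0$ be a limit point of the corresponding vectors $\lambda_k/\|\lambda_k\|$. By (5.1), $\nu^\top(c(x)+\theta_\infty s_1)\le0$ for all $x$. Taking $x=x_1$ and using $\nu^\top w_1>0$ gives $\nu^\top s_1>0$. So $c(x)+\theta s_1>0$ has no solution when $\theta\le\theta_\infty$, whereas $x_k$ solves it for $\theta=\theta_k$. □

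Thus, even without a strictly feasible point, the shift is reduced as far as is possible along its ray.

### 5.2 R-linear convergence

From now on, Assumption 2.2 holds. Fix a constant $\sigma_*$ larger than $\|\hat\lambda\|_D$ and than the bound on $\pi_k$ in Lemma 5.1. Set $\Delta(z):=\psi_*(z)-\psi_*(\hat z)$ and $\Delta_k:=\Delta(z_k)$.

**Lemma 5.4** *Suppose that Assumptions 2.1 and 2.2 hold. For $z\in\mathcal L$,*

$$\|z-\hat z\|^2/C\le\Delta(z)\le C\big(\rho(z)^2+\|s\|_P\big).$$

**Proof.** Apply (2.1) at $z$ and at $\hat z$. The choice $\nu=\hat\lambda$ gives

$$\Delta(z)=\big[\ell(x,\hat\lambda)-\ell(\hat x,\hat\lambda)\big]+\big[\sigma_*\|s\|_P-\hat\lambda^\top s\big]+\sum_i\phi(\hat\lambda_{(i)}w_{(i)})+\tau\sum_i\phi(p_{(i)}). \tag{5.4}$$

All four terms are nonnegative. On $\mathcal L$, their sum is at least $(\|x-\hat x\|^2+\|s\|^2+\|p-\mu e\|^2)/C$. Since $\lambda=W^{-1}p$, the lower bound follows.

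Let $\kappa(\lambda)$ be the modulus of strong convexity of $\ell(\cdot,\lambda)$. The choice $\nu=\lambda$ gives

$$\Delta(z)\le\frac{\|\nabla_x\ell(x,\lambda)\|^2}{2\kappa(\lambda)}+(\sigma_*+\|\lambda\|_D)\|s\|_P+(1+\tau)\sum_i\phi(p_{(i)}), \tag{5.5}$$

which implies the upper bound. □

**Theorem 5.5** *Suppose that Assumptions 2.1 and 2.2 hold. For any $z_1\in\mathcal Z$ and any positive definite $M_1$, the iterates of Algorithm $\mathrm B_\mu$ satisfy*

$$\Delta_{k+1}\le\Delta_1\exp\big(-\max(0,k-\Psi_1)/C\big).$$

*In particular, $z_k\to\hat z$ r-linearly, and $\sum_k\Delta_k\le C\Psi_1$.*

**Proof.** Let $\bar a\ge1$ be the bound on $a_k$ from Lemma 5.2(i). When $b_j\le2\bar a$, Lemmas 5.2(ii) and 5.4 give $\Delta_j\le C(\Delta_j-\Delta_{j+1})$. By Lemma 2.4(iv), this happens for at least $(k-\Psi_1)/2$ indices $j\le k$. For the other indices, $\Delta_{j+1}\le\Delta_j$. □

### 5.3 Q-superlinear convergence

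Let $H:=\nabla^2_{xx}\ell(\hat x,\hat\lambda)$, which is positive definite, and set $\chi_k:=b_k^H+\Delta_k$. The next proposition shows that the full step is taken when $\chi_k$ is small. Its treatment of the line-search adapts [3, Proposition 4.11].

**Proposition 5.6** *Suppose that Assumptions 2.1–2.3 hold. There is $\bar\chi>0$, independent of $M_1$ and $k$, such that $\chi_k\le\bar\chi$ implies*

$$\eta_k=\alpha_k=1\qquad\text{and}\qquad\|z_{k+1}-\hat z\|^2\le C\chi_k\|z_k-\hat z\|^2 .$$

**Proof.** Drop the index $k$ and let $\chi$ be small. By Lemmas 5.4 and 2.4(i),

$$\|z-\hat z\|\le C\sqrt\chi,\qquad\|(M-H)d^x\|\le C\sqrt\chi\,\|d^x\|. \tag{5.6}$$

The Jacobian $J=F'(\hat z)$ is the matrix of (2.2) at $\hat z$ with $M=H$, so it is nonsingular. By (5.6), system (2.2) can be written

$$Jd=-\big(\nabla_x\ell,\ p-\mu e,\ \eta s\big)+O(\sqrt\chi\,\|d\|). \tag{5.7}$$

Hence $\|d\|\le C\|z-\hat z\|$, whatever the value of $\eta$. For small $\chi$ we get $\rho(z)\le R$ and $\|d^\lambda\|_D<\bar\sigma$, so $\eta=1$ by Proposition 4.1(ii). Assumption 2.3 gives $F(z)=J(z-\hat z)+O(\|z-\hat z\|^2)$. With (5.7), this yields

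$$\|z+d-\hat z\|\le C\sqrt\chi\,\|z-\hat z\| .$$

It remains to show that $\alpha=1$ is accepted. The point $z+d$ is near $\hat z$, hence in $\mathcal Z$. Differentiate (2.1) twice with $\nu=\hat\lambda$, using $\phi'(\mu)=0$ and $\phi''(\mu)=1/\mu$. With hats denoting values at $\hat z$, and $\hat d^w=\hat Ad^x+d^s$, we obtain

$$\hat Q:=d^\top\nabla^2\tilde\psi(\hat z)d=(d^x)^\top Hd^x+\frac1\mu\|\hat\Lambda\hat d^w\|^2+\frac\tau\mu\|\hat\Lambda\hat d^w+\hat Wd^\lambda\|^2 .$$

This quadratic form is positive definite, so $\hat Q\ge\|d\|^2/C$. Substituting $\mu e-p=\Lambda d^w+Wd^\lambda$ in $Q$ and using (5.6) gives $|Q-\hat Q|\le C\sqrt\chi\,\|d\|^2$. Since $\psi'_\sigma(z;d)\le-Q$, a Taylor expansion shows that

$$\psi_\sigma(z+d)-\psi_\sigma(z)-\omega\psi_\sigma'(z;d)\le-(1-\omega)Q+\tfrac12\hat Q+o(1)\|d\|^2=-(\tfrac12-\omega)\hat Q+o(1)\|d\|^2 .$$

Here $o(1)$ tends to zero with $\chi$, uniformly in $M_1$ and $k$. The right side is negative for small $\chi$. □

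We can now prove the main result.

**Theorem 5.7** *Suppose that Assumptions 2.1–2.3 hold. Let $z_1\in\mathcal Z$ and let $M_1$ be positive definite. Then Algorithm $\mathrm B_\mu$ either stops at $\hat z$ or generates a sequence converging q-superlinearly to $\hat z$. There is a constant $C$, independent of $M_1$, such that every iteration $k\ge1$ satisfies*

$$\|z_{k+1}-\hat z\|\le\Big(\frac{C\,\Psi_1}{k}\Big)^{k/2}.$$

*At most $C\Psi_1$ iterations have $\alpha_k\eta_k<1$, and $s_k=0$ and $c(x_k)>0$ for all $k>C\Psi_1$.*

**Proof.** We first note that

$$\|\gamma_k-H\delta_k\|\le C\big(\|z_k-\hat z\|+\|z_{k+1}-\hat z\|\big)\|\delta_k\| .$$

When both iterates lie in a small fixed ball around $\hat z$, this follows from Assumption 2.3 by integrating the Hessian along $[x_k,x_{k+1}]$. Otherwise it follows from $\|\gamma_k\|\le C\|\delta_k\|$. Lemmas 2.4(ii) and 5.4 then give $a_k^H\le C\Delta_k$. By Lemma 2.4(iii) and Theorem 5.5,

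$$\sum_k\chi_k\le C\Psi_1 . \tag{5.8}$$

In particular $\chi_k\to0$, and Proposition 5.6 gives q-superlinear convergence.

By (5.8), at most $C\Psi_1$ indices have $\chi_k>\bar\chi$. At any other index, $\alpha_k\eta_k=1$, so all subsequent shifts vanish. This proves the last assertion.

If $\chi_k\le\bar\chi$, then $s_{k+1}=0$, and Lemma 5.4 and Proposition 5.6 give

$$\Delta_{k+1}\le C\rho(z_{k+1})^2\le C\|z_{k+1}-\hat z\|^2\le C\chi_k\Delta_k .$$

If $\chi_k>\bar\chi$, then $\Delta_{k+1}\le\Delta_k\le\chi_k\Delta_k/\bar\chi$. So $\Delta_{k+1}\le C\chi_k\Delta_k$ for every $k$. The arithmetic-geometric mean inequality and (5.8) yield

$$\Delta_{k+1}\le\Delta_1\prod_{j\le k}(C\chi_j)\le\Delta_1\Big(\frac{C\Psi_1}{k}\Big)^k .$$

We conclude with Lemma 5.4, after enlarging $C$. □

## 6 The overall primal-dual algorithm

By Theorem 5.5, under Assumptions 2.1 and 2.2, Algorithm $\mathrm B_\mu$ meets any positive tolerance on $\|F\|$ in finitely many iterations. It can therefore serve as the inner solver in [3, Section 5], where such termination is assumed. Here we use a stopping test that also allows the total work to be bounded:

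$$c(x)>0,\qquad\|\nabla_x\ell(x,\lambda)\|^2\le\mu,\qquad|\lambda_{(i)}c_{(i)}(x)-\mu|\le\mu/2\quad\text{for all }i. \tag{6.1}$$

Superscripts on $\mu$, $x$ and $\lambda$ index the outer iterations. Fix $\mu^1>0$ and $\zeta\in\,]0,1[$, and start from any $z_1\in\mathcal Z$ and any positive definite $M_1$.

**Algorithm B** (outer iteration $j$)

1. Run Algorithm $\mathrm B_\mu$ with $\mu=\mu^j$. Before each line-search, check whether $(x,\lambda+d^\lambda)$ satisfies (6.1). If it does, or if $\mathrm B_\mu$ stops with $d=0$, set $(x^j,\lambda^j):=(x,\lambda+d^\lambda)$ and leave $\mathrm B_\mu$.
2. Set $\mu^{j+1}:=\zeta\mu^j$. Start the next outer iteration from $(x^j,0,\lambda^j)$, keeping the current matrix $M$.

We assume that (1.1) has a primal-dual solution $(x^*,\lambda^*)$ such that

$$\ell(\cdot,\lambda^*)\text{ is strongly convex, with modulus }\kappa^*>0. \tag{6.2}$$

Under Assumptions 2.1 and 2.2, this holds whenever $f$ is strongly convex. If $\lambda\ge t\lambda^*$ with $t\in\,]0,1]$, then $\ell(\cdot,\lambda)-t\,\ell(\cdot,\lambda^*)$ is convex, so $\kappa(\lambda)\ge t\kappa^*$. In this section, the constants $C$ are also independent of $j$.

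**Lemma 6.1** *Suppose that Assumptions 2.1 and 2.2 and condition (6.2) hold. If $(x,\lambda)$ satisfies (6.1) with $0<\mu\le\mu^1$, then*

$$f(x)-f(x^*)+\|x-x^*\|^2\le C\mu,\qquad\lambda\ge\lambda^*/C,\qquad\|\lambda\|\le C,$$

*where $C$ does not depend on $\mu$.*

**Proof.** Condition (6.1) implies $\lambda>0$. For any $x'$, the convexity of $\ell(\cdot,\lambda)$ gives

$$f(x)+\lambda^\top c(x')\le f(x')+2m\mu+\sqrt\mu\,\|x-x'\|. \tag{6.3}$$

Taking $x'=x^*$ and using (6.2), we obtain

$$\tfrac12\kappa^*\|x-x^*\|^2+(\lambda^*)^\top c(x)\le f(x)-f(x^*)\le2m\mu+\sqrt\mu\,\|x-x^*\| .$$

This proves the first estimate, and also $\lambda^*_{(i)}c_{(i)}(x)\le C\mu$. Since $\lambda_{(i)}c_{(i)}(x)\ge\mu/2$, the second estimate follows. The third follows from (6.3) with $x'=\check x$. □

**Theorem 6.2** *Suppose that Assumptions 2.1 and 2.2 and condition (6.2) hold. Then every outer iteration of Algorithm B terminates, and the first $j$ of them take at most $\Psi_1+Cj$ inner iterations in total. Moreover,*

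$$c(x^j)>0\qquad\text{and}\qquad f(x^j)-f(x^*)+\|x^j-x^*\|^2\le C\zeta^{\,j}.$$

*Hence, for $0<\epsilon\le\frac12$, a strictly feasible $\epsilon$-optimal point is found within $\Psi_1+C\log(1/\epsilon)$ inner iterations.*

**Proof.** The displayed estimates follow from (6.1) and Lemma 6.1. Number consecutively the steps actually taken, across all outer iterations. Their matrices form a single BFGS sequence.

*Uniform bounds.* Consider an outer iteration $j\ge2$. Let $\mu=\mu^j$, and let $\hat z$, $\phi$ and $\Delta$ refer to this value of $\mu$. Here $s=0$, so the penalty term plays no role.

At the starting point, $\|\nabla_x\ell\|^2\le\mu/\zeta$ and $p_{(i)}/\mu\in[1/(2\zeta),3/(2\zeta)]$. Also $\kappa(\lambda)\ge1/C$ by Lemma 6.1. Since $\phi(t)/\mu$ depends only on $t/\mu$, (5.5) gives $\Delta\le C\mu$. This bound persists throughout the outer iteration.

By (5.4), $\hat\lambda_{(i)}w_{(i)}/\mu$ and $p_{(i)}/\mu$ therefore stay in an interval $[1/C,C]$. So does their ratio $\lambda_{(i)}/\hat\lambda_{(i)}$, with a larger $C$. Lemma 6.1 applies to $(\hat x,\hat\lambda)$, so all the inner iterates satisfy

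$$\lambda\ge\lambda^*/C,\qquad\|\lambda\|\le C,\qquad\mu/C\le p_{(i)}\le C\mu,\qquad w_{(i)}\ge\mu/C . \tag{6.4}$$

By (6.4) and Lemma 2.4(ii), together with Lemma 5.2(i) for $j=1$, there is a constant $\bar a\ge1$ with $a_k\le\bar a$ for all steps. Call a step *good* if $b_k\le2\bar a$. We show that each outer iteration contains at most $C$ good steps.

*The first outer iteration.* At a good step, Lemmas 5.2 and 5.4 give

$$\Delta_{k+1}\le(1-1/C)\Delta_k\qquad\text{and}\qquad\|z_k-\hat z\|^2+\|d_k\|^2\le C\Delta_k.$$

The test (6.1) holds in a neighborhood of $(\hat x,\hat\lambda)$, and a step is taken only when the test fails. So $\Delta_k\ge1/C$ at every good step, and there are at most $C$ of them.

*The other outer iterations.* At a good step, Lemma 2.4(i), (2.2) and (6.4) give

$$\|d^x\|^2+\|Md^x\|^2\le CQ,\qquad\|W^{-1}d^w\|^2+\|\Lambda^{-1}d^\lambda\|^2\le CQ/\mu .$$

By (2.2), $\nabla_x\ell(x,\lambda+d^\lambda)=-Md^x$ and $W(\lambda+d^\lambda)-\mu e=-\Lambda d^w$, where $\|\Lambda d^w\|^2\le C\mu Q$. Since the test (6.1) has failed, it follows that $Q\ge\mu/C$.

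Let $u_{(i)}$ and $v_{(i)}$ be the relative changes of $w_{(i)}$ and $\lambda_{(i)}$ between $z$ and $z+\alpha d$. By (6.4) and the Lipschitz continuity of $A$,

$$u_{(i)}=\alpha\,d^w_{(i)}/w_{(i)}+O(\alpha^2Q/\mu),\qquad v_{(i)}=\alpha\,d^\lambda_{(i)}/\lambda_{(i)} .$$

When $\alpha^2Q/\mu$ is below a small constant, these numbers lie in $[-\frac12,\frac12]$. Then $z+\alpha d\in\mathcal Z$, and $\tilde\psi(z+\alpha d)-\tilde\psi(z)$ equals

$$f(x+\alpha d^x)-f(x)+\sum_i\Big[\tau p_{(i)}\big(u_{(i)}+v_{(i)}+u_{(i)}v_{(i)}\big)-(1+\tau)\mu\log(1+u_{(i)})-\tau\mu\log(1+v_{(i)})\Big].$$

The part that is linear in $\alpha$ is $-\alpha Q$, by (2.3). The remainder is $O(\alpha^2Q)$, uniformly in $j$. Thus every stepsize $\alpha\le\min(1,\sqrt{\mu/Q})/C$ is acceptable, and the step decreases $\Delta$ by at least

$$\min\big(Q,\sqrt{\mu Q}\big)/C\ge\mu/C.$$

Since $0\le\Delta\le C\mu$, there are at most $C$ good steps.

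*Conclusion.* If $k$ steps have been taken within the first $j$ outer iterations, Lemma 2.4(iv) gives $(k-\Psi_1)/2\le Cj$. So every outer iteration is finite. Each one computes one further direction without taking a step, which adds $j$ to the count. □

## References

[1] P. Armand (2003). A quasi-Newton penalty barrier method for convex minimization problems. *Computational Optimization and Applications*, 26, 5–34.

[2] P. Armand, J.Ch. Gilbert, S. Jan-Jégou (2000). A feasible BFGS interior point algorithm for solving strongly convex minimization problems. *SIAM Journal on Optimization*, 11, 199–222.

[3] P. Armand, J.Ch. Gilbert, S. Jan (2000). A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. Rapport de recherche 4087, INRIA.

[4] R.H. Byrd, J. Nocedal (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26, 727–739.

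[5] R.H. Byrd, J. Nocedal, R.A. Waltz (2008). Steering exact penalty methods for nonlinear programming. *Optimization Methods and Software*, 23, 197–213.

[6] O. Hinder, Y. Ye (2018). A one-phase interior point method for nonconvex optimization. arXiv:1801.03072.

[7] M.C. Irwin (1970). On the stable manifold theorem. *Bulletin of the London Mathematical Society*, 2, 196–198.

[8] Q. Jin, R. Jiang, A. Mokhtari (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.

[9] Q. Jin, H. Yu. Global complexity of quasi-Newton method for linear equality constrained problem. Preprint, arXiv:2612.40203.

[10] A. Rodomanov, Yu. Nesterov (2022). Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 194, 159–190.

[11] A. Vladu (2023). Interior point methods with a gradient oracle. arXiv:2304.04550.

[12] A. Wächter, L.T. Biegler (2000). Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88, 565–574.
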